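# A Short Proof and a Correction of the Regret Bound for Multi-Kernel Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The randomized algorithm eM-KOFL of Hong and Chae learns with $P$ kernels across $K$ nodes while exchanging the parameter of only one kernel per round. Their main theorem asserts a high-probability regret bound of order $\sqrt{T}$ that is logarithmic in $P$. We show that this theorem is false in its stated generality, and we give a short proof of a corrected version. The proof uses two elementary lemmas and one martingale. The corrected bound has the same $\mathcal{O}(\sqrt{T})$ rate for every fixed dictionary, and it implies the claimed bound when the step sizes are small enough. It contains one additional term, which is linear in $P$. An explicit example with four nodes shows that this term is necessary up to a constant factor.

**Index Terms**—Federated learning, online learning, multiple kernels, regret analysis, client drift.

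## 1 Introduction

In online federated learning, $K$ nodes observe separate data streams and train a common predictor through a server. With random features [2], a kernel predictor is a vector in $\mathbb{R}^M$, which can be trained by online gradient descent (OGD) and averaging. A dictionary of $P$ kernels gives more flexibility, but averaging all $P$ vectors multiplies the communication cost by $P$.

Hong and Chae [1] avoid this cost with eM-KOFL. In each round, the server draws one kernel by exponential weights with a one-round delay, and only that kernel is averaged. Their main result [1, Theorem 2] states that, for any dictionary and any step sizes $\eta_\ell,\eta_g$, the regret is with probability $1-\delta$ at most

$$B_T\triangleq\frac{KC}{2\eta_\ell}+\frac{\eta_\ell KLT}{2}+\frac{2\log P}{\eta_g}+\frac{\eta_gK^2T}{2}+K\sqrt{\frac{T\log\delta^{-1}}{2}}. \tag{1}$$

Here $C$ and $L$ bound the squared norms of the best parameters and of the gradients. The factor $T$ under the root is missing from the printed theorem, although it appears in [1, Lemma 5], from which the term is taken. We restore it throughout, which only weakens the claim.

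Later methods [3], [4] use eM-KOFL as a benchmark, and [4] quotes its logarithmic dependence on $P$. We know of no other proof of (1) and of no earlier correction. The proof in [1] has a gap. The server scores the unselected kernels by their *local* models but predicts with an *averaged* model, and on heterogeneous data the averaged model can be much worse. One is led to ask: *how much does this mismatch cost, and how briefly can the true bound be proved?*

We answer as follows.

- We prove (1) with $2\log P$ improved to $\log P$ and with the additional term $\eta_\ell KLPT$ (Theorem 1). This establishes the $\mathcal{O}(\sqrt T)$ guarantee for the unchanged algorithm on arbitrary data.
- The proof uses no lemma of [1] and is shorter at each stage. A projection replaces the case analysis of [1, Lemma 3]. Jensen's inequality replaces the double telescoping of [1, Lemma 4]. One martingale replaces the $K$ martingales of [1, Lemma 5].
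- We do not prove (1) for all parameters, because it is false. It already fails for $K=4$ and $P=11$, and the additional term has the right order (Theorem 2).

The tools are classical. The OGD estimate is Zinkevich's [5]. The exponential-weights potential and its combination with martingale concentration are standard [6], and delayed feedback is treated in general in [7]. Applying Hoeffding's lemma to two consecutive losses is an idea of [1]. Bounding the disagreement between nodes by the time since they were last averaged is familiar from local stochastic gradient descent [8, Lemma 3.3].

Section 2 describes the algorithm and the two inequalities that we quote. Section 3 states and proves the results, and Section 4 concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Nodes, rounds and kernels are indexed by $k\in[K]$, $t\in[T]$ and $i\in[P]$. Logarithms are natural.

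## 2 Preliminaries

### 2.1 eM-KOFL

Node $k$ receives the sample $(\mathbf{x}_{k,t},y_{k,t})$ in round $t$. Kernel $i$ has the feature map

$$\mathbf{z}_i(\mathbf{x})=\tfrac{1}{\sqrt d}\,[\sin\mathbf{v}_1^{\mathsf T}\mathbf{x},\dots,\sin\mathbf{v}_d^{\mathsf T}\mathbf{x},\cos\mathbf{v}_1^{\mathsf T}\mathbf{x},\dots,\cos\mathbf{v}_d^{\mathsf T}\mathbf{x}]^{\mathsf T}\in\mathbb{R}^M,$$

where $M=2d$ and the $\mathbf{v}_j$ are sampled from its spectral measure. As in the analysis of [1], the data and the feature maps are held fixed, and probabilities refer to the server's draws.

We stack the parameters of the $K$ nodes into $\mathbf{u}=(\mathbf{u}_1,\dots,\mathbf{u}_K)\in\mathbb{R}^{KM}$ and define

$$F_{t,i}(\mathbf{u})\triangleq\sum_{k=1}^K\mathcal{L}\big(\mathbf{u}_k^{\mathsf T}\mathbf{z}_i(\mathbf{x}_{k,t}),y_{k,t}\big).$$

Let $\mathcal{S}$ be the subspace on which all $K$ blocks are equal. Replacing each block by the average of the blocks is the orthogonal projection $\Pi$ onto $\mathcal{S}$.

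In this notation, the updates [1, (16)–(21)] start from $\mathbf{g}_{1,i}=\mathbf{0}$ and read

$$\mathbf{w}_{t,i}=\begin{cases}\Pi\mathbf{g}_{t,i},& i=p_t,\\ \mathbf{g}_{t,i},& i\ne p_t,\end{cases}\qquad \mathbf{g}_{t+1,i}=\mathbf{w}_{t,i}-\eta_\ell\nabla F_{t,i}(\mathbf{w}_{t,i}). \tag{2}$$

The recorded losses are

$$\ell_{t,i}\triangleq F_{t,i}(\mathbf{w}_{t,i}),\qquad \Lambda_{t,i}\triangleq\sum_{\tau=1}^t\ell_{\tau,i},$$

and both are zero for $t\le0$. Given $p_1,\dots,p_{t-1}$, the selected kernel $p_t$ has the distribution

$$q_{t,i}=\frac{e^{-\eta_g\Lambda_{t-2,i}}}{Z_{t-2}},\qquad Z_t\triangleq\sum_{i=1}^Pe^{-\eta_g\Lambda_{t,i}}. \tag{3}$$

All nodes predict with the averaged parameter of kernel $p_t$, so their total loss in round $t$ is $\ell_{t,p_t}$. Let $\mathbf{w}^\star_i$ minimize $\sum_tF_{t,i}$ over $\mathcal{S}$. It consists of $K$ copies of the best common parameter for kernel $i$. The regret is

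$$\mathrm{regret}_T=\sum_{t=1}^T\ell_{t,p_t}-\min_{i\in[P]}\sum_{t=1}^TF_{t,i}(\mathbf{w}^\star_i).$$

### 2.2 Concentration inequalities

We use two standard facts [6, Appendix A], [9].

*Hoeffding's lemma.* If $X\in[0,b]$ and $\eta>0$, then
$$\log\mathbb{E}[e^{-\eta X}]\le-\eta\,\mathbb{E}[X]+\eta^2b^2/8.$$

*Azuma–Hoeffding inequality.* If $X_1,\dots,X_n\in[0,b]$ are adapted to a filtration $(\mathcal{F}_t)$, then for $s>0$,
$$\mathbb{P}\Big(\sum_{t=1}^n\big(X_t-\mathbb{E}[X_t\mid\mathcal{F}_{t-1}]\big)\ge s\Big)\le e^{-2s^2/(nb^2)}.$$

## 3 Regret Analysis

We work under the three assumptions of [1]. Let $\mathcal{W}\subseteq\mathbb{R}^M$ be a convex set containing every node parameter that the algorithm can produce.

**Assumption 1.** Each loss $\mathcal{L}(\mathbf{w}^{\mathsf T}\mathbf{z}_i(\mathbf{x}_{k,t}),y_{k,t})$ is convex in $\mathbf{w}$ and takes values in $[0,1]$ on $\mathcal{W}$.

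**Assumption 2.** The best common parameter of each kernel has squared norm at most $C$.

**Assumption 3.** The gradient of each loss has squared norm at most $L$ on $\mathcal{W}$.

Thus $\|\mathbf{w}_i^\star\|^2\le KC$, and on $\mathcal{W}^K$ we have $F_{t,i}\in[0,K]$ and $\|\nabla F_{t,i}\|^2\le KL$.

**Remark 1.** No domain is named in [1]. The choice $\mathcal{W}=\mathbb{R}^M$ is allowed here, but a convex function bounded on all of $\mathbb{R}^M$ is constant. The regret is then zero and there is nothing to prove. We therefore impose the bounds on a set containing the iterates. Similarly, [3] imposes them on a ball.

**Theorem 1.** For any $P$ kernels, any $\eta_\ell,\eta_g>0$ and any $\delta\in(0,1)$, eM-KOFL satisfies, with probability at least $1-\delta$,

$$\mathrm{regret}_T\le\frac{KC}{2\eta_\ell}+\frac{\eta_\ell KLT}{2}+\frac{\log P}{\eta_g}+\frac{\eta_gK^2T}{2}+K\sqrt{\frac{T\log\delta^{-1}}{2}}+\eta_\ell KLPT.$$

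The right-hand side is at most $B_T$ whenever $\eta_\ell\eta_gKLPT\le\log P$.

*Proof:* See Section 3.1. □

For $\eta_\ell=\eta_g=c/\sqrt T$ with any fixed $c>0$, this is the $\mathcal{O}(\sqrt T)$ guarantee announced in [1]. It gives (1) itself if $c^2\le(\log P)/(KLP)$. For $P\ge2$, optimizing the two step sizes yields

$$\mathrm{regret}_T\le K\sqrt T\Big(\sqrt{(2P+1)CL}+\sqrt{2\log P}+\sqrt{\tfrac12\log\delta^{-1}}\Big). \tag{4}$$

**Theorem 2.** For every $P\ge2$, there is an instance satisfying Assumptions 1–3 with $K=4$, $C=1/9$ and $L=1$ that has the following property. For all $\eta_g>0$, $0<\eta_\ell\le1/4$ and $T\ge6/\eta_\ell$, with probability at least $1-e^{-T/72}$,

$$\mathrm{regret}_T>\frac T3\min\Big\{\eta_\ell(P-1),\frac1{12}\Big\}.$$

*Proof:* See Section 3.2. □

Each row of Table 1 therefore contradicts (1).

**TABLE 1.** The claimed bound and Theorem 2, for $\delta=0.01$, $\eta_g=1/\sqrt T$ and large $T$

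| $P$ | $\eta_\ell$ | Claimed bound $B_T$ | Regret exceeds |
|---|---|---|---|
| $11$ | $1/120$ | $T/60+\mathcal{O}(\sqrt T)$ | $T/36$ |
| $100$ | $1/\sqrt T$ | less than $26\sqrt T$ | $33\sqrt T$ |
| $\lceil\sqrt T\rceil$ | $1/\sqrt T$ | $\mathcal{O}(\sqrt T\log T)$ | $T/36$ |

**Remark 2.** The faulty step is [1, (52)], which uses convexity to conclude that $F_{t,i}(\Pi\mathbf{u})\le F_{t,i}(\mathbf{u})$. Convexity bounds the loss of the averaged model at node $k$ by the mean loss of *all* local models on the sample of node $k$. In $F_{t,i}(\mathbf{u})$, each local model is tested only on its own node's sample.

### 3.1 Proof of Theorem 1

The two lemmas hold for every realization of $p_1,\dots,p_T$. Let $D_{t,i}\triangleq\|\mathbf{g}_{t,i}-\Pi\mathbf{g}_{t,i}\|$ be the distance from $\mathbf{g}_{t,i}$ to $\mathcal{S}$.

**Lemma 1.** For every $i\in[P]$,

$$\Lambda_{T,i}-\sum_{t=1}^TF_{t,i}(\mathbf{w}_i^\star)\le\frac{KC}{2\eta_\ell}+\frac{\eta_\ell KLT}{2}, \tag{5}$$

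$$\sum_{t:\,p_t=i}D_{t,i}\le\eta_\ell\sqrt{KL}\,T. \tag{6}$$

*Proof:* Since $\mathbf{w}_i^\star\in\mathcal{S}$, applying $\Pi$ does not increase the distance to $\mathbf{w}_i^\star$. Expanding the gradient step in (2) and using convexity therefore gives

$$\|\mathbf{g}_{t+1,i}-\mathbf{w}_i^\star\|^2\le\|\mathbf{g}_{t,i}-\mathbf{w}_i^\star\|^2-2\eta_\ell\big(\ell_{t,i}-F_{t,i}(\mathbf{w}_i^\star)\big)+\eta_\ell^2KL.$$

Applying $\Pi$ also resets the distance to $\mathcal{S}$ to zero, and a gradient step has length at most $\eta_\ell\sqrt{KL}$. Hence

$$D_{t+1,i}\le D_{t,i}-D_{t,i}\mathbf{1}\{p_t=i\}+\eta_\ell\sqrt{KL}.$$

Sum both inequalities over $t$ and use $\mathbf{g}_{1,i}=\mathbf{0}$. □

**Lemma 2.** The distributions (3) satisfy

$$\sum_{t=1}^T\sum_{i=1}^Pq_{t,i}\ell_{t,i}\le\min_i\Lambda_{T,i}+\frac{\log P}{\eta_g}+\frac{\eta_gK^2T}{2}.$$

*Proof:* Hold the losses fixed, and let $I$ be an auxiliary index with distribution $(q_{t,i})_i$. Hoeffding's lemma with $b=2K$ and Jensen's inequality give, respectively,

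$$\log\frac{Z_t}{Z_{t-2}}=\log\mathbb{E}_I\big[e^{-\eta_g(\ell_{t-1,I}+\ell_{t,I})}\big]\le-\eta_g\mathbb{E}_I[\ell_{t-1,I}+\ell_{t,I}]+\frac{\eta_g^2K^2}{2},$$

$$\log\frac{Z_{t-1}}{Z_{t-2}}=\log\mathbb{E}_I\big[e^{-\eta_g\ell_{t-1,I}}\big]\ge-\eta_g\mathbb{E}_I[\ell_{t-1,I}].$$

Subtracting,

$$\log\frac{Z_t}{Z_{t-1}}\le-\eta_g\sum_iq_{t,i}\ell_{t,i}+\frac{\eta_g^2K^2}{2}.$$

Sum over $t$, and use $Z_0=P$ and $\log Z_T\ge-\eta_g\min_i\Lambda_{T,i}$. □

It remains to compare $\ell_{t,p_t}$ with $\sum_iq_{t,i}\ell_{t,i}$. The latter need not be the conditional mean of the former, because the losses $\ell_{t,i}$ themselves depend on $p_t$. We remove this dependence by taking the smaller of their two possible values:

$$m_{t,i}\triangleq\min\{F_{t,i}(\mathbf{g}_{t,i}),\,F_{t,i}(\Pi\mathbf{g}_{t,i})\}\in[0,K].$$

Then $m_{t,i}\le\ell_{t,i}$, and $m_{t,i}$ is determined by $p_1,\dots,p_{t-1}$. So $m_{t,p_t}$ has conditional mean $\sum_iq_{t,i}m_{t,i}\le\sum_iq_{t,i}\ell_{t,i}$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

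$$\sum_{t=1}^Tm_{t,p_t}\le\sum_{t=1}^T\sum_{i=1}^Pq_{t,i}\ell_{t,i}+K\sqrt{\frac{T\log\delta^{-1}}2}. \tag{7}$$

Since $F_{t,i}$ is $\sqrt{KL}$-Lipschitz on $\mathcal{W}^K$, summing (6) over the kernels gives

$$\sum_{t=1}^T(\ell_{t,p_t}-m_{t,p_t})\le\sqrt{KL}\sum_{t=1}^TD_{t,p_t}\le\eta_\ell KLPT. \tag{8}$$

Adding (7), (8), Lemma 2, and (5) for the best kernel proves Theorem 1. □

**Remark 3.** The bound (1) does hold for all step sizes if the prediction rule is changed and all updates and messages are kept. In eM-KOFL, node $k$ already knows $p_{t+1}$ in round $t$. Let it predict with kernel $p_{t+1}$ and its own block of $\mathbf{w}_{t,p_{t+1}}$. Given $p_1,\dots,p_t$, the resulting loss $\ell_{t,p_{t+1}}$ has mean $\sum_iq_{t+1,i}\ell_{t,i}$, and Hoeffding's lemma gives

$$\log\frac{Z_t}{Z_{t-1}}\le-\eta_g\sum_iq_{t+1,i}\ell_{t,i}+\frac{\eta_g^2K^2}{8}.$$

Summing over $t$ and applying the Azuma–Hoeffding inequality and (5) yields (1). The price is that the nodes need not share one predictor in rounds with $p_{t+1}\ne p_t$.

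### 3.2 Proof of Theorem 2

We construct $P-1$ kernels that fit each node well but have a poor averaged model. Take the Huber loss $\mathcal{L}(\hat y,y)=h(\hat y-y)$, where

$$h(r)=\begin{cases}r^2,&|r|\le\frac12,\\ |r|-\frac14,&|r|>\frac12.\end{cases}$$

In every round, the four nodes receive the samples

$$(0,\tfrac12),\qquad(0,\tfrac12),\qquad(\pi,-\tfrac12),\qquad(0,-\tfrac12).$$

Let $\kappa_i(x,x')=\cos(\omega_i(x-x'))$, with $\omega_1=1$ and $\omega_i=2i$ for $i\ge2$. This is a positive semidefinite kernel whose spectral measure is uniform on $\{\pm\omega_i\}$. For every $d$ and every draw of the features, $\mathbf{z}_i(0)$ is the same unit vector $\mathbf{e}$ for all $i$. Moreover, $\mathbf{z}_1(\pi)=-\mathbf{e}$, while $\mathbf{z}_i(\pi)=\mathbf{e}$ for $i\ge2$.

With $u=\mathbf{w}^{\mathsf T}\mathbf{e}$, each local loss equals $h(u-c)$ for some $c\in\{\pm\frac12\}$. Since $|h'(r)|\le2|r|$ and $\eta_\ell\le\frac14$, a gradient step moves $u$ toward $c$ without passing it. All node parameters therefore have the form $u\mathbf{e}$ with $|u|\le\frac12$. Assumptions 1 and 3 hold on the ball $\mathcal{W}$ of radius $\frac12$, with $L=1$.

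The total loss of a common parameter in one round is

$$\begin{aligned}\phi(u)&=3h(u-\tfrac12)+h(u+\tfrac12)&&\text{for } i=1,\\ \psi(u)&=2h(u-\tfrac12)+2h(u+\tfrac12)&&\text{for } i\ge2.\end{aligned}$$

Both functions are convex, and $\phi'(\frac13)=\psi'(0)=0$. Their minima are thus $\phi(\frac13)=\frac23$ and $\psi(0)=1$, and Assumption 2 holds with $C=\frac19$. Let $N_t$ count the rounds $\tau\le t$ with $p_\tau\ne1$. A selected kernel always uses a common parameter, so

$$\mathrm{regret}_T\ge\tfrac13N_T\qquad\text{and}\qquad\Lambda_{t,1}\ge\tfrac23(t-N_t). \tag{9}$$

Set $n\triangleq T\min\{\eta_\ell(P-1),\frac1{12}\}$. By (9), it suffices to show that $\mathbb{P}(N_T\le n)\le e^{-T/72}$.

**Lemma 3.** If $3T/4<t\le T$ and $N_{t-1}\le n$, then $q_{t,1}\le\frac12$.

*Proof:* By symmetry, the four parameters of a kernel $i\ge2$ always have the form $(u\mathbf{e},u\mathbf{e},-u\mathbf{e},-u\mathbf{e})$. Each selection of that kernel therefore resets them to zero. From zero, each gradient step multiplies every residual by $1-2\eta_\ell$. The loss recorded from the start, or from one selection, until just before the next selection is thus at most

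$$\sum_{j\ge0}(1-2\eta_\ell)^{2j}=\frac1{4\eta_\ell(1-\eta_\ell)}\le\frac1{3\eta_\ell}.$$

Some kernel $i\ge2$ has been selected at most $n/(P-1)\le\eta_\ell T$ times before round $t$. For this kernel, $T\ge6/\eta_\ell$ gives

$$\Lambda_{t-2,i}\le\frac{\eta_\ell T+1}{3\eta_\ell}\le\frac{7T}{18}.$$

On the other hand, (9), $n\le T/12$ and $T\ge24$ give

$$\Lambda_{t-2,1}\ge\frac23\Big(\frac{3T}4-2-\frac T{12}\Big)=\frac{4T}9-\frac43\ge\frac{7T}{18}.$$

Hence $q_{t,1}\le q_{t,i}$ by (3), and so $q_{t,1}\le\frac12$. □

Consider the $R\ge T/4$ rounds with $t>3T/4$, and let $Y_t=\mathbf{1}\{p_t=1,\ N_{t-1}\le n\}$. By Lemma 3, $\mathbb{E}[Y_t\mid p_1,\dots,p_{t-1}]\le\frac12$. If $N_T\le n$, then the sum of $Y_t$ over these rounds is at least $R-n\ge2R/3$. The Azuma–Hoeffding inequality gives

$$\mathbb{P}(N_T\le n)\le e^{-2(R/6)^2/R}\le e^{-T/72}.$$

This proves Theorem 2. □

**Remark 4.** No choice of $\eta_g>0$ and $\eta_\ell\le\frac14$ improves the order $\sqrt{PT}$ in (4) for $2\le P\le T$. In the instance above, $|u|\le\eta_\ell(t-1)$ in round $t$, and $\phi(u)\ge\phi(\frac16)=\frac34$ for $u\le\frac16$. So every run has

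$$\mathrm{regret}_T\ge\tfrac1{12}\min\{T,1/(6\eta_\ell)\}.$$

If $T<6/\eta_\ell$, this is at least $T/432$. Otherwise it equals $1/(72\eta_\ell)$, and Theorem 2 gives either $\mathrm{regret}_T>T/36$ or, after multiplying the two bounds, $\mathrm{regret}_T^2>(P-1)T/216$. In all cases, with probability at least $1-e^{-T/72}$,

$$\mathrm{regret}_T\ge\min\Big\{\frac T{432},\sqrt{\frac{(P-1)T}{216}}\Big\}.$$

## 4 Conclusion

The $\mathcal{O}(\sqrt T)$ regret of eM-KOFL follows from a projection argument, a short estimate for delayed exponential weights, and one martingale. The logarithmic dependence on the dictionary size claimed in [1] does not hold in general. Each kernel can add regret of order $\eta_\ell T$ through the disagreement between nodes, so the tuned regret grows as $\sqrt{PT}$. We leave open whether another method with comparable communication can keep a common predictor in every round and achieve regret logarithmic in $P$.

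## References

[1] S. Hong and J. Chae, "Communication-efficient randomized algorithm for multi-kernel online federated learning," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 44, no. 12, 2022. Statements and numbering are quoted from the authors' manuscript.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Advances in Neural Information Processing Systems*, 2007.

[3] P. M. Ghari and Y. Shen, "Personalized online federated learning with multiple kernels," in *Advances in Neural Information Processing Systems*, 2022. arXiv:2311.05108.

[4] J. Li, Z. Wu, Z. Xu, and I. King, "On the necessity of collaboration for online model selection with decentralized data," in *Advances in Neural Information Processing Systems*, 2024. arXiv:2404.09494.

[5] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003.

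[6] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," in *International Conference on Machine Learning*, 2013. arXiv:1306.0686.

[8] S. U. Stich, "Local SGD converges fast and communicates little," in *International Conference on Learning Representations*, 2019. arXiv:1805.09767.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
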